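# NONPARAMETRIC ESTIMATION AND INFERENCE UNDER RETURNS-TO-SCALE RESTRICTIONS WITH MANY INPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how far free disposal and non-increasing returns to scale can replace additivity, index structure, and sparsity in estimating a production function with $d$ inputs from $n$ observations. Each log input is assumed to be a 1-Lipschitz, possibly nonlinear, function of arbitrarily many unobserved normal shocks. The regression error has conditional mean zero and bounded variance. If the input distribution is unknown, the sample size needed for a fixed small mean-square error is quasi-polynomial in $d$. If, in addition, the maximal output elasticities have a bounded sum, the minimax error has exact order $\log d/\log n$ for $(\log n)^{10}\le d\le n$. If the input distribution is known, the worst-case minimax error tends to zero if and only if $\log\log d=o(\log n)$. With no condition on the inputs, exponentially many observations are needed. The results give finite-sample confidence bands with guaranteed average coverage. The estimators use exhaustive search and are not computationally practical.

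## 1. INTRODUCTION

Let $Y$ be the logarithm of a firm's output, $X$ the vector of logarithms of its $d$ inputs, and $g(x)=E(Y\mid X=x)$. Free disposal and non-increasing returns to scale are the restrictions

$$g\text{ is non-decreasing},\qquad g(x+t\mathbf 1)\le g(x)+t\quad(t\ge0),\tag{1.1}$$

where $\mathbf 1=(1,\dots,1)'$. They hold, in logarithms, for every positive concave production function. They also hold for a cost function viewed as a function of input prices. This paper asks how many observations are needed to estimate $g$ under (1.1) when $d$ is large.

Horowitz and Lee (2015) advocate economic shape restrictions as an alternative to additive and single-index models, and they apply their method to returns to scale. They treat $d\le2$ and expect the curse of dimensionality to limit extensions to larger $d$. But avoiding that curse is the main reason for assuming additivity (Stone 1985). Shape restrictions are a full alternative only if they can avoid it too.

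Some condition on the inputs is needed. I assume that

$$X_j=\varphi_j(Z),\qquad j=1,\dots,d,\tag{1.2}$$

where $Z$ is an unobserved standard normal vector of any dimension and each $\varphi_j$ is 1-Lipschitz. The $\varphi_j$ can be interpreted as input demands and $Z$ as the shocks to which firms respond. The table gives the order of $\log n$ needed for mean-square error $\varepsilon^2$, when $\varepsilon$ is small and fixed and $d$ is large.

| Input distribution | Necessary | Sufficient |
|---|---|---|
| Unrestricted | $d$ | not studied |
| (1.2), unknown | $\varepsilon^{-2}(\log d)^2$ | $\varepsilon^{-2}(\log d)^3$ |
| (1.2), unknown; maximal elasticities have bounded sum | $\varepsilon^{-2}\log d$ | $\varepsilon^{-2}\log d$ |
| (1.2), known | $\varepsilon^{-2}\log\log d$ | $\varepsilon^{-4}\log\log d$ |

Thus, exponential dependence on $d$ disappears even when the input demands and the number of shocks are unknown. Knowing the input distribution reduces the required sample further, to a power of $\log d$.

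Inference under shape restrictions in a fixed dimension is well developed. See, for example, Chen et al. (2021); Chernozhukov, Newey, and Santos (2023); and Datta, Mukherjee, and Sen (2024). Fang, Guntuboyina, and Sen (2021) mitigate the curse of dimensionality by restricting the signs of mixed differences, which (1.1) does not do.

The closest result known to me is that of Austin (2016). Following Friedgut (1998), he shows that under suitable product measures a function that is Lipschitz in the maximum norm is close to a function of boundedly many coordinates. He also asks about non-product measures. De et al. (2024) and Nadimpalli (2026) give related approximations for suprema of Gaussian processes. Section 3 shows that approximation by few coordinates fails under (1.2), so a different argument is required. That knowledge of the design can matter for learning is known from abstract examples (Dudley et al. 1994).

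Section 2 outlines the method, and Section 3 gives the assumptions and the estimator. Sections 4 and 5 treat unknown and known input distributions. Section 6 treats confidence bands, and Section 7 concludes. Section 8 contains the proofs.

## 2. A GUIDE TO THE METHOD

1. Before seeing the data, form a finite set $\mathcal N$ of functions satisfying (1.1). Use the construction of Section 4 if the input distribution is unknown and that of Section 5 if it is known.
2. Truncate each function at $\pm\log n$. This preserves (1.1).
3. Choose among the truncated functions by least squares.
4. Add and subtract the half-width given in Section 6 to obtain a band.

Estimation over a finite cover is classical (Benedek and Itai 1991). The work lies in showing that a small $\mathcal N$ exists.

## 3. THE ESTIMATOR OF $g$

As in Crandall and Tartar (1980), (1.1) implies

$$|g(x)-g(\tilde x)|\le\max_j|x_j-\tilde x_j|,\tag{3.1}$$

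because $x\le\tilde x+t\mathbf 1$ when $t$ equals the right-hand side. Let $b_j(g)\le1$ be the Lipschitz constant of $g$ in its $j$'th argument. This is the maximal output elasticity of input $j$. Let $\mathcal G(B)$ be the set of functions on $\mathbb R^d$ that satisfy (1.1) and $\sum_jb_j(g)\le B$. Make the following assumptions.

**Assumption 1:** (i) The observations $(Y_i,X_i)$, $i=1,\dots,n$, are independent copies of $(Y,X)$. (ii) $Y=g(X)+U$, where $E(U\mid X)=0$ and $E(U^2\mid X)\le1$.

**Assumption 2:** (i) $g\in\mathcal G(B)$, where $2\le B\le d$. (ii) $|Eg(X)|\le1$.

**Assumption 3:** (i) $X$ is distributed as $\varphi(Z)$, where $Z\sim N(0,I_k)$ for some finite $k$ and each component of $\varphi$ is 1-Lipschitz in the Euclidean norm. (ii) $|E\varphi_j(Z)|\le1$ for each $j$.

When $B=d$, Assumption 2(i) is just (1.1). Assumptions 2(ii) and 3(ii) fix units of measurement. Assumption 3 permits normal inputs with any correlations, the independent uniform inputs in the experiments of Horowitz and Lee, and strongly log-concave distributions (Caffarelli 2000). It does not require $X$ to have a density.

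Assumption 3 cannot simply be dropped. Let $X$ be uniform on the zero-one vectors with $\lfloor d/2\rfloor$ ones. On these points, the indicator of any nonempty subset $\mathcal A$ equals $\max_{a\in\mathcal A}\min_{j:a_j=1}x_j$, which satisfies (1.1). Choosing $\mathcal A$ uniformly at random shows that the minimax mean-square error is at least $1/8$ whenever $2n\le\binom d{\lfloor d/2\rfloor}$.

Nor do the assumptions imply approximate sparsity. Let $X_j=\min(Z_j,Z_0+\sqrt{\log d})$ and $g(x)=\max_jx_j-\sqrt{\log d}$. With probability tending to one as $d\to\infty$, $g(X)=Z_0$, while any preselected $d^{1/3}$ inputs equal their own $Z_j$'s. Those inputs are asymptotically uninformative about $g(X)$.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change, and $n$ exceeds an absolute constant. The $L^2$ norm under the distribution of the argument is written $\|\cdot\|$. Let $\bar f$ be $f$ truncated at $\pm\log n$. Given $\mathcal N$, the estimator $\hat g$ is the function $\bar f$, $f\in\mathcal N$, that minimizes $\sum_i[Y_i-\bar f(X_i)]^2$.

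**Proposition 1:** Let Assumptions 1-3 hold, and let $\log|\mathcal N|\le n^{1/2}$. Then

$$E\|\hat g-g\|^2\le2\min_{f\in\mathcal N}\|\bar f-\bar g\|^2+Cn^{-1/5}.\quad\blacksquare$$

## 4. ESTIMATION WHEN THE INPUT DISTRIBUTION IS UNKNOWN

Let $R_U(n,d,B)$ be the minimax value of $E\|\hat g-g\|^2$ over all models satisfying Assumptions 1-3. Estimators may depend on $B$ but not on $k$ or $\varphi$.

**Theorem 4.1:** (i) There is a set $\mathcal N\subset\mathcal G(B)$, depending only on $(n,d,B)$, such that under Assumptions 1-3,

$$E\|\hat g-g\|^2\le C\,\frac{(\log B)^2\log(d\log n)}{\log n}.\tag{4.1}$$

(ii) If $d\ge(\log n)^{10}$, then

$$R_U(n,d,B)\ge c\min\left\{1,\frac{\log B\,\log d}{\log n}\right\}.\quad\blacksquare\tag{4.2}$$

For bounded $B$ and $(\log n)^{10}\le d\le n$, both bounds have order $\log d/\log n$. For $B=d$, they show that a quasi-polynomial sample suffices and that no polynomial sample does.

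The set $\mathcal N$ comes from a reduction of the number of shocks. The input demands are first approximated by polynomials. Then $Z$ is replaced by $MW$, where $M$ is a matrix and $W$ is a normalized vector of random signs whose dimension is polynomial in $d$ and $\log n$. This substitution comes from Ghazi, Kamath, and Raghavendra (2018), who use a version of it to preserve correlations between polynomials. Lemma 1 shows that it preserves the entire discretized joint distribution of inputs and output. Few such distributions can arise, and $\mathcal N$ contains one production function for each.

## 5. ESTIMATION WHEN THE INPUT DISTRIBUTION IS KNOWN

Let $B=d$. For each input distribution satisfying Assumption 3, consider the minimax risk under Assumptions 1 and 2 when that distribution is known. Let $R_K(n,d)$ be the supremum of these risks.

**Theorem 5.1:** (i) For each input distribution satisfying Assumption 3, there is a set $\mathcal N\subset\mathcal G(d)$ such that under Assumptions 1 and 2,

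$$E\|\hat g-g\|^2\le C\left(\frac{\log\log d+\log\log n}{\log n}\right)^{1/2}.\tag{5.1}$$

(ii) If $\log d\ge(\log n)^2$, then

$$R_K(n,d)\ge c\min\left\{1,\frac{\log\log d}{\log n}\right\}.\tag{5.2}$$

Consequently, $R_K(n,d_n)\to0$ if and only if $\log\log d_n=o(\log n)$. ■

Exact knowledge of the input distribution is not essential.

**Corollary 5.1:** Let Assumptions 1-3 hold. Suppose one is given at most $\exp(n^{1/4})$ distributions satisfying Assumption 3. Suppose $X$ can be coupled with an $X^*$ having one of them so that $E\max_j|X_j-X_j^*|^2\le\zeta\le1$. Then, for some $\mathcal N$ depending only on $n$ and the list, (5.1) holds with $C\zeta$ added to its right-hand side. ■

Theorem 5.1 rests on an entropy bound for general pointwise restrictions on a gradient.

**Theorem 5.2:** Let $Z\sim N(0,I_k)$ and $w\ge1$. For each $z\in\mathbb R^k$, let $\mathcal K(z)\subset\mathbb R^k$ satisfy $E\sup_{v\in\mathcal K(z)}|v'Z|\le w$. Let $\mathcal F$ be the set of 1-Lipschitz functions $F$ with $EF(Z)=0$ and $\nabla F(z)\in\mathcal K(z)$ almost everywhere. For every integer $m\ge2$, any subset of $\mathcal F$ that is $Cm^{-1/2}$-separated in $L^2$ has log-cardinality at most $(mw)^{Cm^2}$. ■

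The bound does not involve $k$, and $\mathcal K(z)$ may vary arbitrarily with $z$. That freedom is what accommodates nonlinear input demands. Eldan (2018) uses the Gaussian width of the set of all gradients of one function to study the associated measure. Here the width is taken at each point, across a family of functions.

The proof first finds a large subfamily whose joint Jacobian is close to having small nuclear norm. It then applies Itô's formula to a log determinant to show that this subfamily is close to a low-dimensional subspace. The second step draws on the martingale proof of the logarithmic Sobolev inequality (Capitaine, Hsu, and Ledoux 1997) and on stochastic localization (Eldan 2013).

## 6. CONFIDENCE BANDS

Let $[\hat l,\hat u]$ be a band, and let $X$ be independent of the sample. In the spirit of Wahba (1983), call $P[\hat l(X)\le g(X)\le\hat u(X)]$ its average coverage. Its average width is $E[\hat u(X)-\hat l(X)]$.

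**Theorem 6.1:** In the setting of Theorem 4.1 or 5.1, let $\overline R$ and $\underline R$ be the upper and lower bounds stated there.

(i) The band $\hat g\pm(\overline R/\alpha)^{1/2}$ has average coverage at least $1-\alpha$ in every model. Both boundaries satisfy (1.1).

(ii) Under the condition for the lower bound, any band with average coverage at least 0.95 in every model has average width at least $c\underline R^{1/2}$ in some model.

(iii) Let $B=d$, and let $X\sim N(0,I_d)$ and $U\sim N(0,1)$ be independent. A band that covers $g(x)$ with probability at least 0.95, for each $x$ and each $g$ satisfying Assumption 2, has average width at least $0.9-n(0.8)^d$ when $g=0$. ■

Part (i) holds whether the constraints bind, nearly bind, or are slack. Part (iii) explains why average coverage is used. Pointwise coverage, and hence the uniform coverage considered by Horowitz and Lee, still requires exponentially many observations.

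## 7. CONCLUSIONS

When inputs are Lipschitz functions of normal shocks, free disposal and non-increasing returns to scale remove the exponential dependence of the sample size on the number of inputs. How much dependence remains turns on what is known about the input distribution.

The rates in $n$ are logarithmic, and the lower bounds show that this is unavoidable in the ranges of $d$ they cover. Two gaps remain. Bounds (4.1) and (4.2) differ by a factor $\log B$, and (5.1) and (5.2) differ by a square root. The constants have not been evaluated, and I do not have a feasible algorithm.

## 8. PROOFS OF THEOREMS

### 8.1 *Preliminaries and proof of Proposition 1*

Write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_*$ for the nuclear norm, and $\|\cdot\|_q$ for the $L^q$ norm. The following facts are standard. See Janson (1997); Boucheron, Lugosi, and Massart (2013); and van der Vaart and Wellner (1996).

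**(F1)** If $f=\sum_if_i$ is the Hermite expansion by degree, then $\|\nabla f\|^2=\sum_ii\|f_i\|^2$. For $|\rho|\le1$, the operator $T_\rho f(z)=Ef(\rho z+\sqrt{1-\rho^2}Z)$ multiplies $f_i$ by $\rho^i$, and $\nabla T_\rho=\rho T_\rho\nabla$. Let $\Pi_r$ be the projection on degrees at most $r$.

**(F2)** If $f$ is 1-Lipschitz, then $P[f(Z)-Ef(Z)>t]\le e^{-t^2/2}$ and $\|f-Ef\|_q\le C\sqrt q$.

**(F3)** A scalar or vector polynomial of degree $r$ satisfies $\|f\|_q\le(q-1)^{r/2}\|f\|$ for $q\ge2$. If $Z$ and $\tilde Z$ are $\rho$-correlated standard normal vectors, then $P(Z\in A,\tilde Z\in A)\le P(Z\in A)^{2/(1+|\rho|)}$.

**(F4)** If $E\sup_{v\in\mathcal K}|v'Z|\le w$, then an $\eta$-separated subset of $\mathcal K$ has log-cardinality at most $Cw^2/\eta^2$.

**(F5)** A list of $J$ weak affine inequalities in $D$ unknowns has at most $(J+1)^D$ patterns of truth values.

**Proof of Proposition 1:** By (3.1), $g\circ\varphi$ is 1-Lipschitz. Hence $\|g\|^2\le2$, $EY^2\le3$, and $\|g-\bar g\|\le C/n$. The estimator minimizes the sample mean of $\bar f^2-2Y\bar f$, whose expectation is $\|\bar f-g\|^2-\|g\|^2$. By symmetrization and Hoeffding's inequality, the expected maximal deviation of these sample means is at most $C(\log n)^2[\log(2|\mathcal N|)/n]^{1/2}$. The result follows. Q.E.D.

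### 8.2 *The upper bound for an unknown distribution*

**Lemma 1:** Let $h$ be a measurable map from $\mathbb R^k$ to a set of $J\ge2$ points. Let $0<\eta\le1$ and $K\ge4(\log J)^2/\eta^4$, and let $W$ be uniform on $K^{-1/2}\{-1,1\}^K$. For some $k\times K$ matrix $M$, the distributions of $h(MW)$ and $h(Z)$ are within $\eta$ in total variation.

**Proof:** Give $M$ independent standard normal entries. Let $\pi_a=P[h(Z)=a]$ and $\pi_a^M=P[h(MW)=a\mid M]$. Points with $\pi_a=0$ can be ignored.

Let $\tilde W$ be an independent copy of $W$. Conditionally on $(W,\tilde W)$, the vectors $MW$ and $M\tilde W$ are standard normal with correlation $\rho=W'\tilde W$. By (F3) and concavity,

$$E\sum_a\frac{(\pi_a^M)^2}{\pi_a}\le E\sum_a\pi_a^{(1-|\rho|)/(1+|\rho|)}\le Ee^{t|\rho|},\qquad t=2\log J.$$

Now $E\rho^2=1/K$ and $Ee^{2t|\rho|}\le2e^{2t^2/K}\le2e^2$. Therefore,

$$Ee^{t|\rho|}-1\le E\big(t|\rho|e^{t|\rho|}\big)\le4t/\sqrt K\le4\eta^2.$$

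Some $M$ thus has chi-square divergence at most $4\eta^2$, and total variation distance at most $\eta$. Q.E.D.

**Proof of Theorem 4.1(i):** Let $m=\lfloor c_0\log n/\log(d\log n)\rfloor$, where $c_0$ is a small absolute constant. If $m=0$, take $\mathcal N=\{0\}$. Otherwise $d\le n$. Fix a pair $(g,\varphi)$ satisfying the assumptions, and put $\varphi_0=g\circ\varphi$.

*Step 1: Polynomial approximation.* Let $b_j=\lceil d\,b_j(g)\rceil/d$, so $\sum_jb_j\le B+1$. Define the seminorm

$$|x|_b=\max\Big\{\sum_j\theta_j|x_j|:\ 0\le\theta_j\le b_j,\ \sum_j\theta_j\le1\Big\}.$$

Any $f$ satisfying (1.1) with $b_j(f)\le b_j$ for all $j$ is 1-Lipschitz for $|\cdot|_b$. For smooth $f$ this holds because $\nabla f$ is an admissible $\theta$, and the general case follows by mollification. Jensen's inequality gives

$$|x|_b^q\le\sum_jb_j|x_j|^q\qquad(q\ge1).\tag{8.1}$$

Set $q=2\log(B+1)$, $s=\log(B+1)/m$, $\rho=e^{-s}$, and $p_j=\Pi_mT_\rho\varphi_j$ for $0\le j\le d$.

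A pair of $\rho$-correlated normal vectors can be written $a_1Z_1\pm a_2Z_2$, where $Z_1,Z_2$ are independent and $a_2^2=(1-\rho)/2$. The difference between the two values of $\varphi_j$ is odd and $2a_2$-Lipschitz in $Z_2$. By (F2) and Jensen's inequality,

$$\|\varphi_j-T_\rho\varphi_j\|_q\le C\sqrt{qs}.$$

By (F1), $\|T_\rho\varphi_j-p_j\|^2\le e^{-2sm}/m$.

Let $h_j$ be $p_j$ truncated at $\pm n$ and rounded down to a multiple of $1/n$. Then

$$|\varphi_j-h_j|\le|\varphi_j-T_\rho\varphi_j|+|T_\rho\varphi_j-p_j|+(|\varphi_j|-n)_++1/n.$$

Apply (8.1) with exponent $q$ to the first term and exponent 2 to the next two. With $h=(h_1,\dots,h_d)$, this gives

$$\big\||\varphi-h|_b\big\|\le\Delta,\qquad\|\varphi_0-h_0\|\le\Delta,\qquad\Delta=C(\log B)/\sqrt m.\tag{8.2}$$

*Step 2: Counting.* Apply Lemma 1 to $(h_0,h)$ with $J=(2n^2+1)^{d+1}$, $\eta=(\log n)^{-3}$, and the smallest permitted $K$. Then $K\le(d\log n)^C$.

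Define the code of $(g,\varphi)$ to be the vector $b$ together with the map $W\mapsto(h_0,h)(MW)$. Each $p_j(MW)$ is a polynomial of degree at most $m$ in $W$. These polynomials form a space of dimension at most $(K+1)^m$, whatever $k$ is. The function $h_j(MW)$ is determined by $2^K(2n^2+1)$ affine inequalities in the coefficients. By (F5), the logarithm of the number of codes is at most

$$d\log(d+1)+C(d+1)(K+1)^m(K+\log n)\le(d\log n)^{Cm}\le n^{1/2}$$

if $c_0$ is small. For each code that occurs, choose one pair having that code and put its production function in $\mathcal N$.

*Step 3: Accuracy.* Let $(f,\psi)$ be the chosen pair with the same code as $(g,\varphi)$. Put $L(x_0,x)=|\bar f(x)-\bar x_0|\le2\log n$. By (8.2) for $(f,\psi)$, the $L^2$ norm of $L$ under the discretized distribution of that pair is at most $2\Delta$. The discretized distributions of the two pairs are within $2\eta$ in total variation. Hence $EL(h_0,h)^2\le4\Delta^2+8/\log n$.

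The function $f$ is also 1-Lipschitz for $|\cdot|_b$, so (8.2) for $(g,\varphi)$ gives

$$\|\bar f-\bar g\|\le2\Delta+(4\Delta^2+8/\log n)^{1/2}.$$

Proposition 1 yields (4.1). Q.E.D.

### 8.3 *The upper bound for a known distribution*

**Lemma 2:** Let $r\ge1$, $q\ge2$, and $0<\eta\le1$. Let $u_1,\dots,u_M$ be polynomial vector fields on $\mathbb R^k$ of degree at most $r$, with $\|u_i\|\le1$. Suppose $\|u_i-y_i\|\le2\eta$, where the $y_i$ are measurable and, for each $z$, the list $y_1(z),\dots,y_M(z)$ has at most $e^q$ distinct members. Put $\Lambda=(q/\eta)^{Cr}$. Then there is an index set $I$ with $|I|\ge e^{-\Lambda}M$ for which the matrix with rows $|I|^{-1/2}u_i'$, $i\in I$, equals $A+H$, where

$$E|A|_*^2\le\Lambda^2,\qquad E|H|^2\le16\eta^2.$$

**Proof:** The proof is an iteration. After $J$ rounds there are an index set $I$ and fields $V_1,\dots,V_J$ of degree at most $r$ and norm at most 1. They define the compact convex set

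$$\mathcal S=\Big\{\Pi_r\sum_{l\le J}c_lV_l:\ c_l\text{ a scalar polynomial},\ \deg c_l\le2r,\ \|c_l\|\le1\Big\}.$$

Initially $I$ contains all indices and $\mathcal S=\{0\}$. Let $v_i$ be $u_i$ minus its projection on $\mathcal S$. Because $0\in\mathcal S$, we have $\|v_i\|\le1$ and $Ev_i'u_i\ge\|v_i\|^2$. Put $I_1=\{i\in I:\|v_i\|\ge4\eta\}$. If $|I_1|<|I|/2$, delete $I_1$ from $I$ and stop.

Otherwise, draw $i$ and $j$ uniformly from $I_1$, independently of each other and of $Z$. Every index in $I_1$ satisfies $Ev_i'y_i\ge\|v_i\|(\|v_i\|-2\eta)\ge8\eta^2$ and $\|y_i\|\le3$. Define

$$D=\frac{1\{y_i(Z)=y_j(Z)\}}{P[y_j(Z)=y_i(Z)\mid i,Z]},\qquad p_{ij}=v_i'v_j.$$

Then $ED=1$ and $ED^2\le e^q$, so $\|D\|_{q/(q-1)}\le e$. The Cauchy-Schwarz inequality gives

$$E[Dp_{ij}(Z)]=E\big|E[v_i(Z)\mid Z,y_i(Z)]\big|^2\ge64\eta^4/9.$$

The polynomial $p_{ij}$ has degree at most $2r$. Hölder's inequality and (F3) therefore give

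$$\big(E_{i,j}\|p_{ij}\|^q\big)^{1/q}\ge2\beta,\qquad\beta=\eta^4q^{-r}.$$

Also $\|p_{ij}\|\le\|v_i\|_4\|v_j\|_4\le3^r$. Hence, for some fixed $j$, a fraction at least $(\beta/3^r)^q$ of the $i\in I_1$ satisfy $\|p_{ij}\|\ge\beta$. Keep only these indices, and set $V_{J+1}=v_j$.

For a retained $i$, take $c_{J+1}=tp_{ij}/\|p_{ij}\|$ with $t=\beta/27^r$. Then $Ev_i'\Pi_r(c_{J+1}v_j)\ge t\beta$, and $\|c_{J+1}v_j\|^2\le27^rt^2$ by (F3). The squared distance from $u_i$ to $\mathcal S$ thus falls by at least $\beta^2/27^r$. The iteration stops after $J\le27^r/\beta^2$ rounds. Each round retains a fraction at least $\frac12(\beta/3^r)^q$ of the indices, which proves the bound on $|I|$.

Let $H$ have rows $|I|^{-1/2}v_i'$, using the final residuals. Then $A=\Pi_r\sum_l\mathbf c_lV_l'$, where each $\mathbf c_l$ is a vector polynomial of degree at most $2r$ and norm at most 1. By (F3), the nuclear norm of $\sum_l\mathbf c_lV_l'$ has $L^2$ norm at most $J3^{3r/2}$.

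It remains to account for $\Pi_r$. A univariate polynomial of degree $3r$ that is bounded by 1 on $[-1,1]$ has coefficients with absolute sum at most $C^r$, as its Chebyshev expansion shows. By duality, there is a signed measure $\mu$ on $[-1,1]$ with total variation at most $C^r$ and $\int\rho^a\,d\mu=1\{a\le r\}$ for $a=0,\dots,3r$. On polynomials of degree at most $3r$, $\Pi_r=\int T_\rho\,d\mu$. Each $T_\rho$ contracts $(E|\cdot|_*^2)^{1/2}$ by Jensen's inequality. This proves the bound on $A$. Q.E.D.

**Lemma 3:** Let $m\ge2$ be an integer and $\Lambda\ge1$. Let $\Psi:\mathbb R^k\to\mathbb R^N$ be a polynomial of degree at most $r$, where $r\ge1$, with $E|\Psi|^2\le1$ and $E|\nabla\Psi|^2\le1$. Suppose $\nabla\Psi=A+H$, where $E|A|_*^2\le\Lambda^2$ and $E|H|^2\le16/m$. After at most $(m\Lambda\sqrt r)^{2m}$ eigenvalues of $E\Psi\Psi'$ are removed, the others sum to at most $C/m$.

**Proof:** Let $Z_t$ be Brownian motion in $\mathbb R^k$, and let $E_t$ denote expectation given its history to time $t$. Evaluate $\Psi$ at $Z_1$. The martingale $S_t=E_t\Psi\Psi'$ satisfies

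$$dS_t=\sum_j(M_j+M_j')\,dZ_{t,j},\qquad M_j=E_t[(\partial_j\Psi)\Psi'].$$

For $\delta>0$, put $Q=(S_t+\delta I)^{-1/2}$. The second derivative of $\log\det(I+S/\delta)$ at $S_t$ in a symmetric direction $G$ is $-|QGQ|^2$. The matrix $S_1$ has rank at most one, and $\delta E\log(1+|\Psi|^2/\delta)\le\sqrt\delta$. Itô's formula gives

$$\delta\log\det(I+S_0/\delta)\le\sqrt\delta+2E\int_0^1\delta\sum_j|QM_jQ|^2\,dt.\tag{8.3}$$

Fix $t<1$ and condition on the history. Let $(\lambda_a,v_a)$ be orthonormal eigenpairs of $S_t$. The variables $e_b=v_b'\Psi/\sqrt{\lambda_b}$, for $\lambda_b>0$, are conditionally orthonormal. Define

$$\Gamma_{a,(j,b)}=E_t[(v_a'\partial_j\Psi)e_b].$$

Bessel's inequality gives $|\Gamma|^2\le E_t|\nabla\Psi|^2$. The integrand in (8.3) equals

$$\sum_{a,j,b}\Gamma_{a,(j,b)}^2\,\frac{\delta}{\lambda_a+\delta}\,\frac{\lambda_b}{\lambda_b+\delta}.$$

Put $\kappa=m\Lambda\sqrt r$, and let $\delta$ range over $\kappa^{-2},\kappa^{-4},\dots,\kappa^{-2m}$. Every term belongs to at least one of three groups.

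(a) Terms with $\lambda_a>\kappa\delta$ or $\lambda_b<\delta/\kappa$ contribute at most $|\Gamma|^2/\kappa$.

(b) Terms with $\delta/\kappa^3<\lambda_a\le\kappa\delta$ contribute at most $2|\Gamma|^2/m$ on average over $\delta$, because each $a$ qualifies for at most two values of $\delta$.

(c) Terms with $\lambda_a\le\delta/\kappa^3$ and $\lambda_b\ge\delta/\kappa$ contribute at most $|\Gamma^0|^2$, where $\Gamma^0$ is the corresponding submatrix.

To bound (c), let $\mathbf e$ be the vector of the $e_b$ involved. Its dimension is at most $\kappa\operatorname{tr}S_t/\delta$. Split $\Gamma^0=\Gamma^A+\Gamma^H$ according to $\nabla\Psi=A+H$. Then $|\Gamma^H|^2\le E_t|H|^2$. In the basis $(v_a)$, $\Gamma^A$ consists of rows of $E_t(A\otimes\mathbf e')$. Therefore,

$$|\Gamma^A|_*\le E_t(|A|_*|\mathbf e|)\le\big(\kappa\delta^{-1}\operatorname{tr}S_t\;E_t|A|_*^2\big)^{1/2}.$$

For a unit vector $v$ in the span of the $v_a$ involved, (F1) gives

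$$E_t|\nabla(v'\Psi)|^2\le\frac r{1-t}E_t(v'\Psi)^2\le\frac{r\delta}{(1-t)\kappa^3}.$$

By Bessel's inequality, this also bounds the squared operator norm of $\Gamma^0$. Since $|\Gamma^0|^2\le|\Gamma^0|_{\rm op}|\Gamma^A|_*+|\Gamma^0||\Gamma^H|$, it follows that

$$|\Gamma^0|^2\le\frac2\kappa\left(\frac{r\operatorname{tr}S_t\;E_t|A|_*^2}{1-t}\right)^{1/2}+E_t|H|^2.$$

Hence $E\int_0^1|\Gamma^0|^2dt\le4\Lambda\sqrt r/\kappa+16/m=20/m$.

Averaging (8.3) now shows that $\delta\log\det(I+S_0/\delta)\le C/m$ for some $\delta\ge\kappa^{-2m}$. At most $1/\delta$ eigenvalues of $S_0$ exceed $\delta$. The others sum to at most $C/m$, because $x\le2\log(1+x)$ on $[0,1]$. Q.E.D.

**Proof of Theorem 5.2:** Take a finite separated family $F_1,\dots,F_M$. Put $\eta=m^{-1/2}$, $\ell=\lceil4\log m\rceil$, and

$$p(x)=P[\mathrm{Binomial}(\ell,x)>\ell/2]=\sum_{a=1}^\ell\alpha_ax^a.$$

Then $\sum_a|\alpha_a|\le3^\ell$. Markov's inequality gives $1-p(x)\le2(1-x)$ on $[0,1]$. Hoeffding's inequality gives $p(x)\le\eta$ on $[0,1/4]$.

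The operator $\mathcal T=\sum_a\alpha_aT_{\exp(-a/m)}$ multiplies degree $j$ by $p(e^{-j/m})$. Let $\tilde F_i=\Pi_{2m}\mathcal TF_i$. By (F1),

$$\|F_i-\tilde F_i\|^2\le2/m,\qquad\|\tilde F_i\|\le\|\nabla\tilde F_i\|\le1,\qquad\|\nabla\tilde F_i-\nabla\mathcal TF_i\|\le\eta.$$

Each $T_\rho$ is an average, so for every fixed $z$,

$$E\max_i|Z'\nabla\mathcal TF_i(z)|\le3^\ell w.$$

Choose an $\eta$-net of the vectors $\nabla\mathcal TF_i(z)$ greedily in the order of the indices, and let $y_i(z)$ be the first net point within $\eta$ of the $i$'th vector. These choices are measurable. By (F4), Lemma 2 applies to $u_i=\nabla\tilde F_i$ with $r=2m$ and $q\le(mw)^C$. It yields a set $I$ and $\Lambda\le(mw)^{Cm}$.

Apply Lemma 3 to $\Psi=|I|^{-1/2}(\tilde F_i)_{i\in I}$. The matrix $E\Psi\Psi'$ has the same nonzero eigenvalues as the operator $|I|^{-1}\sum_{i\in I}\tilde F_i\otimes\tilde F_i$ on $L^2$. Thus the mean squared distance of the $\tilde F_i$ from some subspace of dimension $D\le(mw)^{Cm^2}$ is at most $C/m$.

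At least half of the $F_i$, $i\in I$, lie within $\varepsilon=C_1m^{-1/2}$ of this subspace, where $C_1\ge1$ is absolute. If the family is $3\varepsilon$-separated, their projections are $\varepsilon$-separated points of the unit ball. A volume comparison gives

$$\log M\le\Lambda+\log2+D\log(1+2/\varepsilon)\le(mw)^{Cm^2}.$$

Q.E.D.

**Proof of Theorem 5.1(i) and Corollary 5.1:** Mollification approximates every member of $\mathcal G(d)$ uniformly by smooth members. For smooth $g$, the gradient of $g\circ\varphi$ lies almost everywhere in the convex hull of $0,\nabla\varphi_1(z),\dots,\nabla\varphi_d(z)$. Theorem 5.2 therefore applies to the centered compositions with $w=\sqrt{2\log(2d)}$.

Let $m=\lfloor c_0[\log n/(\log\log d+\log\log n)]^{1/2}\rfloor$. If $m<2$, take $\mathcal N=\{0\}$. Otherwise take a maximal $Cm^{-1/2}$-separated set of smooth members of $\mathcal G(d)$ with mean zero. Add to each of them every multiple of $1/n$ in $[-2,2]$. For small $c_0$, the resulting set has $\log|\mathcal N|\le n^{1/4}$. Proposition 1 gives (5.1).

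For the corollary, take the union of these sets over the list. By (3.1), $|Eg(X^*)|\le2$, and the norms of $f-g$ under $X$ and $X^*$ differ by at most $2\sqrt\zeta$. Apply Proposition 1 again. Q.E.D.

### 8.4 *The lower bounds*

Take $U\sim N(0,1)$ independent of $X$. In each setting I prove that for every estimator there is a model in which

$$P\big[|\hat g(X)-g(X)|\ge c\underline R^{1/2}\big]\ge1/10,\tag{8.4}$$

where $X$ is a new draw and $\underline R$ is the minimum in (4.2) or (5.2). This implies the risk bounds. Write $z^\circ=z/|z|$.

**Lemma 4:** Let $K\ge(\log n)^2/2$ and $32\log n/\log K\le m\le K$, and put $\delta=1/(32\sqrt m)$. Let $G\in(\mathbb R^K)^{\otimes m}$ have independent standard normal entries, and define $\xi(v)=\langle G,v^{\otimes m}\rangle$ on the unit sphere. There is a $\frac12$-Lipschitz function $h$ on $\mathbb R^K$, determined by $G$, with the following property. If $W_1,\dots,W_N$ are standard normal vectors, independent of each other and of $G$, and $N\le2n^2$, then with probability at least $1-n^{-2}$,

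$$|G|\le2K^{m/2},\qquad h(W_i)=\delta\xi(W_i^\circ)\ \text{ for all }i,\qquad|W_i^{\circ\prime}W_l^\circ|^m\le n^{-4}\ \text{ for all }i\ne l.$$

**Proof:** Define

$$h(z)=\inf_{|y|\ge\sqrt K/2}\big[\delta\xi(y^\circ)+|z-y|/2\big].$$

The covariance of $\xi$ is $(u'v)^m$, so $E[\xi(u)-\xi(v)]^2\le m|u-v|^2$. Fix $v$, and let $\vartheta$ denote geodesic distance. The Sudakov-Fernique comparison with the linear process $\sqrt m\,u'Z$, followed by (F2), gives

$$P\Big\{\sup_{\vartheta(u,v)\le t}[\xi(v)-\xi(u)]>2t\sqrt{mK}\Big\}\le e^{-K/2}.$$

Apply this with $t=2^jt_0$, where $t_0=K^{-m-2}/2$, until $t\ge\pi$. There are at most $CK^2$ such values. Also $P(|G|>2K^{m/2})\le e^{-K/2}$. Outside these events,

$$\xi(v)-\xi(u)\le4\sqrt{mK}\,\vartheta(u,v)\tag{8.5}$$

whenever $\vartheta(u,v)\ge t_0$.

Along a great circle, $\xi$ is a trigonometric polynomial of degree at most $m$ bounded by $|G|$. Its second derivative is at most $m^2|G|$ in absolute value, by Bernstein's inequality. Difference quotients from $v$ at distances below $t_0$ therefore differ from the quotient at $t_0$ by at most $m^2|G|t_0\le1$. The latter quotient is at most $2\sqrt{mK}$, so (8.5) holds for all $u$.

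If $|y|,|z|\ge\sqrt K/2$, then $\vartheta(y^\circ,z^\circ)\le\pi|y-z|/\sqrt K$. Thus (8.5) at $v=z^\circ$ implies $h(z)=\delta\xi(z^\circ)$.

Finally, $P(|W_i|<\sqrt K/2)\le e^{-cK}$, and $P(|W_i^{\circ\prime}W_l^\circ|>K^{-1/8})\le2\exp(-K^{3/4}/2)$. Since $K^{-m/8}\le n^{-4}$ and $n\le e^{\sqrt{2K}}$, a union bound completes the proof. Q.E.D.

**Proof of Theorem 5.1(ii):** Let $K=\lfloor\log d/\log5\rfloor$ and $m=\lceil32\log n/\log K\rceil$. Choose unit vectors $a_1,\dots,a_d$ that include a $\frac12$-net of the sphere in $\mathbb R^K$. Then $\max_ja_j'z\ge|z|/2$. Put $X_j=a_j'W$, where $W\sim N(0,I_K)$. With $h$ from Lemma 4, let $g$ be the truncation at $\pm1$ of

$$\inf_z\big[h(z)+\max_j(x_j-a_j'z)\big].$$

This function satisfies Assumption 2, and $g(X)$ is the truncation of $h(W)$. The distribution of $G$ defines a prior on $g$.

Apply Lemma 4 to the $n$ sample points and one new point $W_0$. Except with probability $n^{-2}$, the data coincide with those generated by $\delta\xi$ in place of $h$, and the covariance matrix of the $n+1$ values of $\xi$ has smallest eigenvalue at least $1/2$.

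For such $W$'s, $\xi(W_0^\circ)$ is conditionally normal with variance at least $1/2$, given the $W$'s, the errors, and the other $n$ values of $\xi$. Any function of these conditioning variables is within $\delta/4$ of $\delta\xi(W_0^\circ)$ with probability below 0.3. Truncation affects the new point with probability at most $\delta^2$. This proves (8.4), because $\delta^2\ge c\min\{1,\log\log d/\log n\}$.

If $\log\log d_n\ge c\log n$ along a subsequence, then $\log d_n\ge(\log n)^2$ eventually along it. The final assertion of the theorem therefore follows from (5.1) and (5.2). Q.E.D.

**Proof of Theorem 4.1(ii):** If $d>n$, use only $n$ inputs and replace $B$ by $\min(B,n)$. So assume $d\le n$. Put

$$K=\lfloor d^{1/5}\rfloor,\quad m=\lceil\max(32\log n/\log K,\ \log B)\rceil,\quad B_1=64\min(B,\sqrt d),\quad q=\lceil d/B_1\rceil.$$

Define $\lambda$ by $P[N(0,1)\ge\lambda]^2=8/B_1$. Then $\lambda\ge1/2$ and $c\log B\le\lambda^2\le4\log B$. With $\delta$ as in Lemma 4, let $\gamma=\delta\lambda/2$. Then $\gamma\le1/32$ and $\gamma^2\ge c\min\{1,\log B\log d/\log n\}$.

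*Step 1: The prior.* Take independent copies $(\xi_j^a,h_j^a)$ of the functions in Lemma 4, for $a\in\{0,1\}$ and $j\le d$. Let $[\cdot]$ denote truncation at $\pm\gamma$, and let $\tau(z_0)$ be $z_0+\frac12$ truncated to $[0,1]$. Define

$$\varphi_j(z_0,z)=(1-\tau(z_0))[h_j^0(z)]+\tau(z_0)[h_j^1(z)].$$

These functions satisfy Assumption 3.

Let $\mathcal A^a=\{([\delta\xi_j^a(v)])_{j\le d}:|v|=1\}$. Let $\sigma(x)$ be the mean of the $q$ largest coordinates of $x$. Define $g(x)$ by truncating $\inf_{y\in\mathcal A^0}\sigma(x-y)$ to $[0,2\gamma]$ and dividing by 64. Then $g$ satisfies (1.1), and $\sum_jb_j(g)\le d/(64q)\le B$. Also, $g=0$ on $\mathcal A^0$.

*Step 2: Separation.* Fix unit vectors $u,v$. The number of $j$ with $\xi_j^1(v)\ge\lambda$ and $\xi_j^0(u)\le-\lambda$ is binomial with mean $8d/B_1\ge4q$. It is below $q$ with probability at most $e^{-c\sqrt d}$.

With probability $1-o(1)$, all the $\xi_j^a$ have Lipschitz constant at most $2\sqrt mK^{m/2}$. Take a net of the sphere with mesh $K^{-m-1}/8$. It has at most $\exp(CK^2\log K)$ points, and moving to the nearest one changes each $\xi_j^a$ by at most $\lambda/2$.

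Since $K^2\log K=o(\sqrt d)$, a union bound shows that, with probability $1-o(1)$, every point of $\mathcal A^1$ exceeds every point of $\mathcal A^0$ by $2\gamma$ in at least $q$ coordinates. On this event, $g=\gamma/32$ on $\mathcal A^1$.

*Step 3: The two sets cannot be told apart.* Draw $N=n+n^2$ shock vectors, with associated values $(\tau_i,W_i)$. The first $n$ generate the sample, and the rest are test points. By Lemma 4, with probability $1-o(1)$ all $h_j^a(W_i)$ equal $\delta\xi_j^a(W_i^\circ)$.

Also with probability $1-o(1)$, the conditional covariance matrix of each vector $(\xi_j^a(W_i^\circ))_{i\le N}$ is within $2n^{-2}$ of $I_N$ in Frobenius norm. The whole array then has Kullback-Leibler divergence at most $4dn^{-4}$ from an array of independent standard normals. Couple it with such an array, independent of the shocks, so that the two agree with probability $1-o(1)$. Let $\tilde X_i$ be the inputs computed from the independent array.

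Let $S$ be the set of test indices with $\tau_i\in\{0,1\}$. Each test index belongs to $S$ with probability above 0.6. The distribution of $\tilde X_i$ is the same for $\tau_i=0$ and $\tau_i=1$. Hence, given $S$ and all the $\tilde X_i$, the labels $\tau_i$, $i\in S$, are independent fair bits.

Compute the estimator from $(Y_i,\tilde X_i)_{i\le n}$. For $i\in S$, guess $\tau_i=1$ if its value at $\tilde X_i$ exceeds $\gamma/64$, and guess 0 otherwise. Let $\mathcal E$ be the event that $|S|\ge n^2/2$ and fewer than a quarter of the guesses are wrong.

Let $P_0$ be the distribution obtained by replacing $Y_1,\dots,Y_n$ with standard normals independent of everything else. Hoeffding's inequality gives $P_0(\mathcal E)\le e^{-n^2/16}$. Because $|g|\le1$, the likelihood ratio $dP/dP_0$ has second moment at most $e^n$. The Cauchy-Schwarz inequality gives $P(\mathcal E)\le e^{n/2-n^2/32}$.

Thus, with probability $1-o(1)$, at least $n^2/8$ guesses are wrong. When the coupling and separation events hold, each wrong guess is an estimation error of at least $\gamma/64$. Averaging over the test points and the prior proves (8.4). Q.E.D.

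### 8.5 *Proof of Theorem 6.1*

Part (i) follows from Markov's inequality and the invariance of (1.1) under addition of a constant.

For (ii), apply (8.4) to the midpoint of the band. With probability at least 0.05, the band covers $g(X)$ although its midpoint errs by at least $c\underline R^{1/2}$. Its width is then at least twice that amount.

For (iii), fix $x$ and let $g_x(y)$ be $1+\min_j(y_j-x_j)$ truncated to $[0,1]$. This function satisfies Assumption 2, equals 1 at $x$, and vanishes unless $y_j>x_j-1$ for all $j$. The samples generated by $g_x$ and by 0 can be coupled to agree except with probability $nP(X_j>x_j-1\text{ for all }j)$. Under $g=0$, the band at $x$ therefore contains both 0 and 1 with probability at least 0.9 minus this quantity. Integrate over $x\sim N(0,I_d)$ and use $P[N(0,2)>-1]<0.8$. Q.E.D.
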